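# TEST SETS FOR ℓ-STABILITY IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ-stability of $f:\mathbb R^m\to\mathbb R^n$ is a condition on lower Dini derivatives for all directions and all positive functionals. We ask which pairs (direction, functional) need to be tested when no regularity of $f$ is assumed, and we answer this for product sets of pairs and for sets symmetric in the direction. A product with positive functionals suffices exactly when the functionals span and the directions lie on both sides of every step of a complete flag. For $m\ge2$, the same condition decides whether the second-order sufficient condition of Bednařík and Pastor survives. For symmetric sets the criterion is arithmetic. In particular, for $m,n\ge2$ almost every finite set of pairs fails.

## 1. Introduction, notations and preliminaries

Second-order optimality conditions for $C^{1,1}$ data have a long history, in both scalar and vector optimization (see *e.g.* [9,10]). Bednařík and Pastor weakened the $C^{1,1}$ assumption to ℓ-stability at a point, first for scalar functions [2] and then for vector functions [4]. Characterizations of this property and further optimality conditions were given by Ginchev [8]; see also the survey [7].

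A notable feature of ℓ-stability is that it assumes no continuity and yet implies it [3,4]. Its definition, however, involves all directions and all positive functionals. Our aim is to find out which of them are needed.

We write $S_{\mathbb R^m}$ for the unit sphere, $B(x,r)$ for an open ball, $e_1,e_2,\dots$ for the standard basis and $1_X$ for an indicator function. A set *positively spans* a space if every vector is a nonnegative combination of its elements. Otherwise it lies in a closed half-space bounded by a hyperplane through $0$. Throughout, $r_k:=4^{-k}$ for $k\ge1$.

We fix a closed convex pointed cone $C\subset\mathbb R^n$ with nonempty interior and put
$$\Gamma:=\{\xi\in S_{\mathbb R^n}:\langle\xi,c\rangle\ge0\ \text{for all } c\in C\}.$$
For scalar $g$ and for $f:\mathbb R^m\to\mathbb R^n$ let
$$g^\ell(y;u):=\liminf_{t\downarrow0}\frac{g(y+tu)-g(y)}t,\qquad f^\ell(y;u)(\xi):=\langle\xi,f\rangle^\ell(y;u).$$

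**Definition 1.1.** Let $T\subset S_{\mathbb R^m}\times S_{\mathbb R^n}$.

(a) A function $f$ is *$T$-stable* at $x$ if there are a neighbourhood $U$ of $x$ and $K>0$ such that, for all $y\in U$ and $(u,\xi)\in T$, the number $f^\ell(y;u)(\xi)$ is finite and
$$|f^\ell(y;u)(\xi)-f^\ell(x;u)(\xi)|\le K\|y-x\|.$$
For $T=S_{\mathbb R^m}\times\Gamma$ this is the *ℓ-stability* of [4].

(b) $T$ is a *test set* if every function that is $T$-stable at a point is ℓ-stable there.

(c) $T$ is *symmetric* if $(u,\xi)\in T$ implies $(-u,\xi)\in T$.

A point $x$ is a *w-minimizer* of $f$ if $f(y)-f(x)\notin-\operatorname{int}C$ for all $y$ near $x$. It is an *isolated minimizer of second order* if $\max_{\xi\in\Gamma}\langle\xi,f(y)-f(x)\rangle\ge A\|y-x\|^2$ near $x$ for some $A>0$. The set $f''_D(x;u)$ consists of the cluster points of $(2/t^2)(f(x+tu)-f(x)-tf'(x)u)$ as $t\downarrow0$. We use two known results.

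**Theorem 1.1** ([4], Props. 2.1 and 2.2). *A function that is ℓ-stable at $x$ is Lipschitz near $x$ and strictly differentiable at $x$.*

**Theorem 1.2** ([4], Thm. 3.4). *Let $f$ be ℓ-stable at $x$ and let $\Lambda:=\{\xi\in\Gamma:\xi^\top f'(x)=0\}$ be nonempty. Assume that each $u\in S_{\mathbb R^m}$ satisfies either $f'(x)u\notin-C$, or*
$$f'(x)u\in-(C\setminus\operatorname{int}C)\quad\text{and}\quad\min_{z\in f''_D(x;u)}\max_{\xi\in\Lambda}\langle\xi,z\rangle>0.$$
*Then $x$ is an isolated minimizer of second order for $f$.*

For continuous functions our question is easy: the matrices $\xi u^\top$, $(u,\xi)\in T$, must span $\mathbb R^{n\times m}$ (Lem. 2.2). For arbitrary functions the answer is quite different.

- We determine all product test sets (Thm. 2.1). A scalar function needs $2m$ directions if only lower derivatives are tested, and $m+1$ if upper derivatives are tested too.
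- We determine all symmetric test sets (Thm. 3.1). The matrices $\xi u^\top$ must still span after arbitrary field embeddings $\mathbb R\to\mathbb C$ are applied to $\xi$ and to $u$.
- For $m\ge2$ we determine the product subsets of $S_{\mathbb R^m}\times\Gamma$ that can be used in Theorem 1.2 (Thm. 4.1).

The closest earlier results are the continuity theorems of [3,4], which correspond to $T=S_{\mathbb R^m}\times\Gamma$. We know of no earlier classification of test sets. Related problems are slicing along rank-one tensors for integrable functions [1] and the recovery of affine functions from their restrictions to lines [12]. Field automorphisms are a familiar tool for linear functional equations, beginning with Daróczy [5]; see also [13]. Other borrowed ideas are credited where they occur. The axiom of choice is used freely.

## 2. ℓ-stability on product sets

**Definition 2.1.** A set $\Theta\subset S_{\mathbb R^m}$ *straddles a flag* if there are subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_m=\mathbb R^m$, $\dim V_k=k$, such that for each $k\ge1$ the set $\Theta$ meets both open half-spaces into which $V_{k-1}$ divides $V_k$.

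Such a set has at least $2m$ elements, and it positively spans $\mathbb R^m$ by induction on $k$. An example is $\{\pm e_1,\dots,\pm e_m\}$.

The first two lemmas are standard in nature. Lemma 2.1 is the classical argument for Dini derivatives (compare [3]), and Lemma 2.2 is in the spirit of [6].

**Lemma 2.1.** *Let $\varphi$ be a real function on an open interval with $|\varphi^\ell(\cdot\,;1)|\le M$. If $\varphi$ is continuous, or if also $|\varphi^\ell(\cdot\,;-1)|\le M$, then $\varphi$ is $M$-Lipschitz.*

*Proof.* In both cases $\varphi$ is lower semicontinuous. Let $s<t$ and $M'>M$. The function $\varphi(r)-M'r$ has negative lower right derivative, so its minimum over $[s,t]$ is attained at $t$. Hence $\varphi(t)-\varphi(s)\le M(t-s)$.

In the second case, the bound on $\varphi(s)-\varphi(t)$ follows by reflection. In the first case it follows because $\varphi(r)+M'r$ must attain its maximum over $[s,t]$ at $t$. □

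**Lemma 2.2.** *If the matrices $\xi u^\top$, $(u,\xi)\in T$, span $\mathbb R^{n\times m}$, then every function that is $T$-stable at $x$ and continuous near $x$ is ℓ-stable at $x$. If they do not span, there is a continuous function that is $T$-stable but not ℓ-stable at $0$.*

*Proof.* Choose pairs $(u^j,\xi^j)\in T$ whose matrices form a basis. Let $A$ be the matrix with $\langle\xi^j,Au^j\rangle=f^\ell(x;u^j)(\xi^j)$ for all $j$, and put $g(y):=f(y)-Ay$.

For small $r$, Lemma 2.1 shows that $\langle\xi^j,g\rangle$ is $Kr$-Lipschitz on the chords of $B(x,r)$ parallel to $u^j$. The mollifications $g_\varepsilon$ therefore satisfy $\|g_\varepsilon'\|\le\kappa Kr$ on $B(x,r-\varepsilon)$, where $\kappa$ depends only on the basis. Thus $g$ is $\kappa Kr$-Lipschitz on $B(x,r)$. Letting $r\downarrow\|y-x\|$, we get $|g^\ell(y;u)(\xi)|\le\kappa K\|y-x\|$ for all unit $u,\xi$. Hence $f$ is ℓ-stable at $x$.

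Now suppose that $A\ne0$ and $\langle\xi,Au\rangle=0$ on $T$. Take a smooth $\chi$ supported in $B(0,1/4)$ and equal to $1$ near $0$. Put $g(y):=\chi(y)(\log\|y\|)Ay$ and $g(0):=0$. Then $g$ is continuous and is not Lipschitz near $0$. For $(u,\xi)\in T$ we have $g^\ell(0;u)(\xi)=0$, while for $y\ne0$
$$g^\ell(y;u)(\xi)=\langle\nabla(\chi\log\|\cdot\|)(y),u\rangle\,\langle\xi,Ay\rangle$$
is uniformly bounded.

The terms of $f(y):=\sum_k r_k^2\,g\big((y-r_ke_1)/r_k\big)$ have disjoint supports. So $f$ is continuous, $f(y)=O(\|y\|^2)$, and $f^\ell(y;u)(\xi)=O(\|y\|)$ uniformly on $T$. Since $f$ is not Lipschitz near $0$, Theorem 1.1 finishes the proof. □

We now give two mechanisms that force continuity.

**Proposition 2.1.** *Let $\Theta$ straddle a flag. If $g$ is a real function and $g^\ell(\cdot\,;u)$ is bounded near $x$ for each $u\in\Theta$, then $g$ is Lipschitz near $x$.*

*Proof.* We show by induction that there are a ball $B_k$ about $x$ and a constant $L_k$ such that $|g(y)-g(z)|\le L_k\|y-z\|$ whenever $y,z\in B_k$ and $y-z\in V_k$. This is trivial for $k=0$.

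Take $u,w\in\Theta\cap V_k$ on opposite sides of $V_{k-1}$. Then $-u=\lambda w+v$ with $\lambda>0$ and $v\in V_{k-1}$. For $y$ near $x$, the induction hypothesis gives
$$|g^\ell(y;-u)-\lambda g^\ell(y;w)|\le L_{k-1}\|v\|.$$
So both $g^\ell(\cdot\,;u)$ and $g^\ell(\cdot\,;-u)$ are bounded near $x$. By Lemma 2.1, $g$ is uniformly Lipschitz on the chords parallel to $u$ of some ball about $x$. As $V_k=V_{k-1}\oplus\mathbb Ru$, the claim for $k$ holds on a smaller ball. □

Step 1 of the next proof adapts Kempisty's argument for quasi-continuity [11].

**Proposition 2.2.** *Let a finite set $\Theta\subset S_{\mathbb R^m}$ positively span $\mathbb R^m$, and let $\Omega\subset\mathbb R^m$ be open. If $g:\Omega\to\mathbb R$ satisfies*
$$\limsup_{t\downarrow0}|g(y+tu)-g(y)|/t<M\qquad(y\in\Omega,\ u\in\Theta),$$
*then $g$ is locally Lipschitz.*

*Proof.* The function $g$ is right continuous along each $u\in\Theta$. By Lemma 2.1, it is $M$-Lipschitz on every segment parallel to some $u\in\Theta$ on which it is continuous. Fix a basis $u^1,\dots,u^m$ contained in $\Theta$. It suffices to prove that $g$ is continuous.

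Let $G$ be the largest open set on which $g$ is continuous. The set $\Omega$ is the union of the sets
$$A_k:=\{y: B(y,2/k)\subset\Omega,\ |g(y+tu)-g(y)|\le Mt\ \text{ for }u\in\Theta,\ 0\le t\le1/k\}.$$

*Step 1.* We show that
$$\text{for each }y\in\Omega\text{ there are }p_j\in G\text{ with }p_j\to y,\ g(p_j)\to g(y).\tag{2.1}$$
Put $W_d:=\operatorname{span}\{u^1,\dots,u^d\}$. We prove the following by induction on $d$: if $B(y,\varepsilon)\subset\Omega$, then some nonempty relatively open subset of $(y+W_d)\cap B(y,\varepsilon)$ has the property that $g$ is Lipschitz and $|g-g(y)|\le\varepsilon$ on it. The case $d=0$ is trivial, and the case $d=m$ gives (2.1).

Choose $\delta\in(0,\varepsilon/2)$ with $|g(y+su^d)-g(y)|\le\varepsilon/2$ for $0<s<\delta$. Write $h(z,s):=g(y+z+su^d)$ for $z\in W_{d-1}$. Apply the induction hypothesis at $y+su^d$ with $\varepsilon/2$. For each $s\in(0,\delta)$ it gives an integer $L$ and a nonempty member $Q\subset B(0,\varepsilon/2)$ of a fixed countable base of $W_{d-1}$ such that, on $Q$, the function $h(\cdot,s)$ is $L$-Lipschitz and $|h(\cdot,s)-g(y)|\le\varepsilon$.

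By Baire's theorem, one pair $(Q,L)$ serves a dense subset of an open interval $J\subset(0,\delta)$. By right continuity it serves every $s\in J$. Consequently
$$h(z_j,s_j)\to h(z,s)\quad\text{whenever } z_j\to z,\ s_j\downarrow s\ \text{ in } Q\times J.$$

Baire's theorem also gives $k$ and an open box $Q'\times J'\subset Q\times J$, with $J'$ shorter than $1/k$, in which the pairs satisfying $y+z+su^d\in A_k$ are dense. Let $z\in Q'$ and let $s<s'$ lie in $J'$. Choose such pairs with $z_j\to z$ and $s_j\downarrow s$. Passing to the limit in
$$|h(z_j,s_j+s'-s)-h(z_j,s_j)|\le M(s'-s),$$
we get $|h(z,s')-h(z,s)|\le M(s'-s)$. So $h$ is Lipschitz on $Q'\times J'$, and the induction is complete.

*Step 2.* Suppose that $F:=\Omega\setminus G$ is nonempty. It is locally compact and, by (2.1), nowhere dense. By Baire's theorem there are $k$ and a ball $B\subset\Omega$ meeting $F$ such that $A:=A_k\cap F\cap B$ is dense in $F\cap B$.

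Call $y\in F\cap B$ *good* if $y+s_iu\in G$ for some $u\in\Theta$ and some sequence $s_i\downarrow0$. If $y$ is good and $A\ni y_j\to y$, then continuity at $y+s_iu$ gives, for large $i$,
$$\limsup_j|g(y_j)-g(y)|\le Ms_i+|g(y+s_iu)-g(y)|.$$
The right side tends to $0$. Thus at each good point, $g$ equals its limit along $A$. It follows that the restriction of $g$ to the set of good points is continuous.

We claim that $g$ itself is continuous at each good point $y_0$. Since $\Theta$ positively spans, there is $\kappa$ such that any $p$ can be reached from $y_0$ by a polygonal path of length at most $\kappa\|p-y_0\|$ whose oriented edges have directions in $\Theta$. Let $p\in G$ be so close to $y_0$ that this path lies in $B$, and let $y$ be its last point in $F$. The rest of the path lies in $G$. Hence $y$ is good and, by right continuity at $y$,
$$|g(p)-g(y)|\le M\kappa\|p-y_0\|.$$
As $G\ni p\to y_0$, we have $y\to y_0$, and so $g(p)\to g(y_0)$. Together with (2.1), this proves the claim.

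*Step 3.* Let $u\in\Theta$. The set $\mathbb R^m\setminus(F+\mathbb Qu)$ is dense. If $z$ belongs to it, then all points of $F\cap B$ on the line $z+\mathbb Ru$ are good. So $g$ is continuous, and hence $M$-Lipschitz, on the corresponding chord of $B$. By approximation,
$$|g(p)-g(q)|\le M\|p-q\|\qquad(p,q\in G\cap B,\ q-p\in\mathbb Ru).$$

Let $B'$ be a sufficiently small ball centred at a point of $F\cap B$. Any $p,q\in G\cap B'$ are joined in $B$ by a path with $m$ edges parallel to $u^1,\dots,u^m$ and of length at most $\kappa'\|p-q\|$, with $\kappa'$ fixed. Since $F$ is nowhere dense, arbitrarily small translations move all its vertices into $G$. Hence $|g(p)-g(q)|\le M\kappa'\|p-q\|$. By (2.1) this extends to all $p,q\in B'$. Thus $B'\subset G$, a contradiction. □

Proposition 2.2 fails for lower derivatives. To see why, call $R\subset\mathbb R$ *right-perfect* if
$$t\in R\iff R\cap(t,t+\varepsilon)\neq\emptyset\ \text{ for every }\varepsilon>0.$$
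Finite unions of right-perfect sets are right-perfect. If $P$ is a Cantor set, let $P^+$ be the set of its accumulation points from the right. Since $P\setminus P^+$ is countable, $P^+$ is nonempty and right-perfect.

The transfinite part of the next proof is modelled on Mazurkiewicz's two-point set [14]. It uses the existence of a Cantor set in $\mathbb R$ that is algebraically independent over $\mathbb Q$, a fact going back to von Neumann (see [15]).

**Proposition 2.3.** *Let $d\ge1$ and let $E\subset S_{\mathbb R^d}$ satisfy $E\cap(-E)=\emptyset$. Then there is a Lebesgue null set $F\subset B(0,1)$ with $0\in F$ such that $\{t:y+tu\in F\}$ is right-perfect for all $y\in\mathbb R^d$ and $u\in E$. If $E$ is finite, $F$ can be chosen Borel.*

*Proof. Step 1: finite $E$.* If $E$ is empty, take $F=\{0\}$. Otherwise let $E=\{v_1,\dots,v_N\}$ and put $v_{k+N}:=v_k$. Choose $q\in(0,1/3)$ with $q/(1-q)<\operatorname{dist}(v_i,\mathbb Rv_j)$ for all distinct $i,j\le N$. Let $F$ consist of the sums
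$$\sum_{k\ge1}\epsilon_kq^kv_k,\qquad\epsilon_k\in\{0,1\},$$
in which every residue class modulo $N$ contains infinitely many $k$ with $\epsilon_k=0$. The digits depend continuously on the sum, so $F$ is Borel. It is covered by $2^k$ balls of radius $q^k$ for each $k$, so it is null.

Two points of $F$ on a line parallel to $v_j$ have the same digits for all $k\not\equiv j$. Otherwise the first differing digit of this kind would dominate the projection of their difference onto $v_j^\perp$. Hence every nonempty section in the direction $v_j$ is a translate of $P_j^+$, where $P_j=\{\sum_{k\equiv j}\epsilon_kq^k:\epsilon_k\in\{0,1\}\}$.

*Step 2: generic points on lines.* Let $P$ be an algebraically independent Cantor set. It is null, because its rational translates are disjoint. Split it into disjoint Cantor sets $P_\gamma$, $\gamma<\mathfrak c$, where $\mathfrak c$ is the cardinality of $\mathbb R$. Extend $P$ to a transcendence basis $H$ of $\mathbb R$ over $\mathbb Q$.

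Let $\mathbb K_\gamma$ be the field of real numbers algebraic over $\mathbb Q(H\setminus P_\gamma)$, and put
$$Q_\gamma:=\{r+sp:\ r,s\in\mathbb Q,\ s\ne0,\ p\in P_\gamma\}.$$
Each real number lies in all but finitely many $\mathbb K_\gamma$. Moreover $Q_\gamma\cap\mathbb K_\gamma=\emptyset$, whereas $Q_{\gamma'}\subset\mathbb K_\gamma$ for $\gamma'\ne\gamma$. Each $Q_\gamma$ contains a Cantor set in every interval, and $\bigcup_\gamma Q_\gamma$ is null.

List the lines parallel to elements of $E$, without repetition, as $L_\alpha$, where $\alpha$ runs through an initial segment of $\mathfrak c$. Parametrize $L_\alpha$ as $a_\alpha+tb_\alpha$ so that one coordinate equals $\pm t$ and $b_\alpha$ is a positive multiple of the unique element of $E$ parallel to $L_\alpha$. Recursively choose distinct indices $\gamma(\alpha)$ such that $a_\beta,b_\beta\in\mathbb K_{\gamma(\alpha)}^d$ for all $\beta\le\alpha$. This is possible, since fewer than $\mathfrak c$ indices are excluded at each stage. Put
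$$G_\alpha:=\{a_\alpha+tb_\alpha:t\in Q_{\gamma(\alpha)}\}.$$

If two distinct lines each contain two points of $\mathbb K^d$, for a field $\mathbb K\subset\mathbb R$, they can meet only in $\mathbb K^d$. So a point of $G_\alpha$ lies on no line other than $L_\alpha$ that contains two points of $\mathbb K_{\gamma(\alpha)}^d$. Note that $\mathbb K_{\gamma(\alpha)}^d$ contains $0$ and all $G_\beta$ with $\beta<\alpha$. We obtain two facts.

1. $G_\alpha\cap L_\beta=\emptyset$ for $\beta<\alpha$.
2. $L_\alpha$ contains at most two points of $\{0\}\cup\bigcup_{\beta<\alpha}G_\beta$. Indeed, each $G_\beta$ contributes at most one point, and of three points the one from the latest stage could not lie on the line through the other two.

*Step 3: the set $F$.* We define $F_\alpha\subset G_\alpha\cap B(0,1)$ recursively. Consider each of the at most two points $a_\alpha+t_0b_\alpha$ that belong to $\{0\}\cup\bigcup_{\beta<\alpha}F_\beta$. Choose Cantor sets
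$$R_j\subset Q_{\gamma(\alpha)}\cap\big(t_0+\tfrac1{j+1},\,t_0+\tfrac1j\big),\qquad j\ge j_0,$$
with $j_0$ so large that the corresponding points lie in $B(0,1)$. Let $F_\alpha$ consist of the points whose parameters lie in the sets $R_j^+$ so chosen.

Put $F:=\{0\}\cup\bigcup_\alpha F_\alpha$. By fact 1, later stages add nothing to $L_\alpha$. So the parameters of $F\cap L_\alpha$ form a union of at most two right-perfect sets $\{t_0\}\cup\bigcup_jR_j^+$. Every nonzero point of $F$ has a coordinate in $\bigcup_\gamma Q_\gamma$, so $F$ is null. □

**Lemma 2.3.** *Suppose that $\Theta$ straddles no flag. Then there are a subspace $V\ne\mathbb R^m$ and a set $F\subset V^\perp\cap B(0,1)$, null in $V^\perp$ and containing $0$, with the following property. For every set $X=p+\rho F+V$ with $p\in\mathbb R^m$, $\rho>0$, and every smooth $\psi\ge0$,*
$$(-\psi1_X)^\ell(y;u)=-1_X(y)\,\psi'(y)u\qquad(y\in\mathbb R^m,\ u\in\Theta).\tag{2.2}$$
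*If $\Theta$ is finite, $F$ can be chosen Borel.*

*Proof.* Take a longest chain $V_0\subset\dots\subset V_k$ with the property required in Definition 2.1, and put $V:=V_k\neq\mathbb R^m$. Let $E$ consist of the normalized nonzero projections of the elements of $\Theta$ onto $V^\perp$. An antipodal pair in $E$ would extend the chain. So Proposition 2.3 applies in $V^\perp$ and gives $F$.

For $u\in\Theta$, the set $\{t:y+tu\in X\}$ is right-perfect; it is $\emptyset$ or $\mathbb R$ when $u\in V$. If $y\notin X$, the difference quotients of $-\psi1_X$ vanish for small $t>0$. If $y\in X$, they are at least $-(\psi(y+tu)-\psi(y))/t$, with equality along a sequence $t\downarrow0$. □

**Theorem 2.1.** *Let $\Theta\subset S_{\mathbb R^m}$ and $\Xi\subset S_{\mathbb R^n}$. Then $\Theta\times\Xi$ is a test set if and only if one of the following conditions holds:*

(i) *$\Theta$ straddles a flag and $\Xi$ spans $\mathbb R^n$;*

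(ii) *$\Theta$ positively spans $\mathbb R^m$ and $\Xi$ positively spans $\mathbb R^n$.*

*For $\Xi\subset\Gamma$, only (i) can occur.*

*Proof.* Let $f$ be $\Theta\times\Xi$-stable at $x$. Under either condition the matrices $\xi u^\top$ span, so by Lemma 2.2 we only need continuity near $x$.

Under (i), apply Proposition 2.1 to $\langle\xi,f\rangle$ for $\xi$ in a basis contained in $\Xi$. Under (ii), pass to a finite positively spanning subset of $\Theta$ and write each $\pm e_i$ as a nonnegative combination of elements of $\Xi$. The lower limit is superadditive, so for each component $f^i$ the derivatives $(\pm f^i)^\ell(\cdot\,;u)$ are bounded below near $x$. Proposition 2.2 then applies to $f^i$.

Conversely, let $\Theta\times\Xi$ be a test set. By Lemma 2.2, $\Xi$ spans. If $\langle\eta,u\rangle\ge0$ on $\Theta$ for some $\eta\ne0$, then all tested derivatives of the discontinuous function $1_{\{\langle\eta,\cdot\rangle\ge0\}}\,e_1$ vanish, contrary to Theorem 1.1. So $\Theta$ positively spans.

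Suppose that both (i) and (ii) fail. Then $\Theta$ straddles no flag, and there is $e\ne0$ with $\langle\xi,e\rangle\ge0$ on $\Xi$. Take $X=F+V$ from Lemma 2.3. By (2.2), all tested derivatives of $f=-1_Xe$ vanish everywhere. But $X$ is null and contains $0$, so $f$ is discontinuous at $0$, again contrary to Theorem 1.1.

Finally, $\Gamma$ lies in a half-space, which excludes (ii) for $\Xi\subset\Gamma$. □

For scalar functions, $\Xi=\{1\}$ thus requires $2m$ directions, while $\Xi=\{1,-1\}$ requires only $m+1$. A set of directions without an antipodal pair never suffices for $\Xi\subset\Gamma$, even if it is dense in the sphere. For three directions at angles of $120^\circ$ in the plane, Step 1 of Proposition 2.3 gives an explicit Borel counterexample.

The two mechanisms can also be combined.

**Corollary 2.1.** *The least cardinality of a product test set in $S_{\mathbb R^m}\times\Gamma$ is $2mn$. The least cardinality of an arbitrary test set in $S_{\mathbb R^m}\times\Gamma$ lies between $mn$ and $mn+2m+n$.*

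*Proof.* The first statement follows from Theorem 2.1, and the lower bound $mn$ from Lemma 2.2.

Choose a basis $\xi^1,\dots,\xi^n$ in $\Gamma$ and let $\xi^0\in\Gamma$ be its normalized sum. Let $\Theta$ positively span $\mathbb R^m$ and have $m+1$ elements. Put
$$T:=\big(\{\pm e_1,\dots,\pm e_m\}\times\{\xi^0\}\big)\cup\big(\Theta\times\{\xi^1,\dots,\xi^n\}\big).$$
If $f$ is $T$-stable at $x$, then $\langle\xi^0,f\rangle$ is Lipschitz near $x$ by Proposition 2.1. The vectors $-\xi^0,\xi^1,\dots,\xi^n$ positively span $\mathbb R^n$. The argument for case (ii) above shows that $f$ is continuous near $x$, and Lemma 2.2 applies. □

## 3. ℓ-stability on symmetric sets

We now allow each direction to have its own functionals. For a field embedding $\sigma:\mathbb R\to\mathbb C$, not necessarily continuous, $\sigma(\xi)$ is defined coordinatewise. Consider the following conditions on $T$.

**(A)** The only additive map $a:\mathbb R^m\to\mathbb R^n$ with $\langle\xi,a(tu)\rangle=0$ for all $(u,\xi)\in T$ and $t\in\mathbb R$ is $a=0$.

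**(G)** For all field embeddings $\sigma,\tau:\mathbb R\to\mathbb C$, the matrices $\sigma(\xi)\tau(u)^\top$, $(u,\xi)\in T$, span $\mathbb C^{n\times m}$.

**Lemma 3.1.** *Let $\mathcal N$ be the subgroup of $\mathbb R^n\otimes_{\mathbb Q}\mathbb R^m$ generated by the elements $s\xi\otimes tu$, where $(u,\xi)\in T$ and $s,t\in\mathbb R$. Each of (A) and (G) is equivalent to $\mathcal N=\mathbb R^n\otimes_{\mathbb Q}\mathbb R^m$.*

*Proof.* Regard the tensor product as a real vector space through its first factor. Then $\mathcal N$ is a subspace, and the linear functionals are exactly the maps $\zeta\otimes h\mapsto\langle\zeta,a(h)\rangle$ with $a$ additive. This gives the statement about (A).

Put $R:=\mathbb R\otimes_{\mathbb Q}\mathbb R$. The tensor product is the free module $R^{n\times m}$, and $\mathcal N$ is the submodule generated by the matrices $(\xi_i\otimes u_l)_{i,l}$. If $\mathcal N=R^{n\times m}$, we obtain (G) by applying the ring homomorphism $s\otimes t\mapsto\sigma(s)\tau(t)$.

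Otherwise, the nonzero finitely generated module $R^{n\times m}/\mathcal N$ has a quotient $R/\mathfrak m$ with $\mathfrak m$ a maximal ideal. So the images of the generators of $\mathcal N$ satisfy a common nontrivial linear equation over the field $R/\mathfrak m$. This field has characteristic zero and cardinality $\mathfrak c$, so it embeds in $\mathbb C$. The maps $s\mapsto s\otimes1$ and $t\mapsto1\otimes t$ then induce embeddings $\sigma,\tau$ that violate (G). □

The key point is that (A), a condition on additive maps alone, yields an exact identity for all functions.

**Lemma 3.2.** *Assume (A), and fix $i\le n$ and $l\le m$. There are finitely many $(u^j,\xi^j)\in T$, $h_j\in\mathbb R^m$ and $\alpha_j,t_j\in\mathbb R$ such that*
$$f^i(y+se_l)-f^i(y)=\sum_j\alpha_j\big\langle\xi^j,\ f(y+sh_j+st_ju^j)-f(y+sh_j)\big\rangle\tag{3.1}$$
*for every $f:\mathbb R^m\to\mathbb R^n$, $y\in\mathbb R^m$ and $s\in\mathbb R$.*

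*Proof.* Let $\mathcal A$ be the real group algebra of $(\mathbb R^m,+)$. It has a basis $[h]$, $h\in\mathbb R^m$, with $[h][h']=[h+h']$. Put $\Delta_h:=[h]-[0]$, and let $I$ be the ideal generated by all $\Delta_h$. We have
$$\Delta_{h+h'}=\Delta_h+\Delta_{h'}+\Delta_h\Delta_{h'}.\tag{3.2}$$
In the free module $\mathcal F:=\mathcal A\otimes_{\mathbb R}\mathbb R^n$, let $\mathcal M\subset I\mathcal F$ be the submodule generated by the elements $\Delta_{tu}\xi$, where $(u,\xi)\in T$ and $t\in\mathbb R$. We show that $\mathcal M=I\mathcal F$.

*Step 1.* By (3.2), the map $(\zeta,h)\mapsto\Delta_h\zeta$ is biadditive, hence $\mathbb Q$-bilinear, modulo $\mathcal M+I^2\mathcal F$. It sends each $(s\xi,tu)$ with $(u,\xi)\in T$ into $\mathcal M$. By Lemma 3.1 it vanishes identically modulo $\mathcal M+I^2\mathcal F$. Thus $I\mathcal F=\mathcal M+I^2\mathcal F$, and by iteration
$$I\mathcal F=\mathcal M+I^n\mathcal F.$$

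*Step 2.* We prove by induction on $r$ that if $p\in\mathcal A$ and $pW\subset\mathcal M$ for a subspace $W\subset\mathbb R^n$ of codimension $r$, then $pI^r\mathcal F\subset\mathcal M$. This is clear for $r=0$.

Let $r>0$. The directions $u$ of the pairs $(u,\xi)\in T$ with $\xi\notin W$ span $\mathbb R^m$. Otherwise we could take $\eta\ne0$ orthogonal to them and $e\ne0$ orthogonal to $W$, and $a(h)=\langle\eta,h\rangle e$ would violate (A). By (3.2), the corresponding elements $\Delta_{tu}$ generate $I$.

For each such pair we have $p\Delta_{tu}(W+\mathbb R\xi)\subset\mathcal M$. The induction hypothesis gives $p\Delta_{tu}I^{r-1}\mathcal F\subset\mathcal M$, and so $pI^r\mathcal F\subset\mathcal M$.

Taking $p=[0]$ and $W=\{0\}$, we get $I^n\mathcal F\subset\mathcal M$. With Step 1 this gives $I\mathcal F=\mathcal M$. In particular, there is a finite representation
$$\Delta_{e_l}e_i=\sum_j\alpha_j[h_j]\Delta_{t_ju^j}\xi^j.$$
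Applying the linear functional $[h]\zeta\mapsto\langle\zeta,f(y+sh)\rangle$ yields (3.1). □

**Theorem 3.1.** *Every test set satisfies the equivalent conditions (A) and (G). A symmetric set $T\subset S_{\mathbb R^m}\times S_{\mathbb R^n}$ is a test set if and only if it satisfies them.*

*Proof.* Suppose that $a\ne0$ violates (A). If $a$ is discontinuous, then all its tested derivatives vanish, but it is not ℓ-stable. If $a$ is continuous, it is linear, so the matrices $\xi u^\top$ do not span and Lemma 2.2 applies. In both cases $T$ is not a test set.

Now let $T$ be symmetric and satisfy (A), and let $f$ be $T$-stable at $x$. Only finitely many pairs $(u^j,\xi^j)$ occur in the $mn$ identities (3.1). By symmetry and Lemma 2.1, there are $M$ and a ball about $x$ such that each $\langle\xi^j,f\rangle$ is $M$-Lipschitz on the chords parallel to $u^j$. Then (3.1) gives
$$|f^i(y+se_l)-f^i(y)|\le M|s|\sum_j|\alpha_jt_j|$$
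for $y$ near $x$ and small $|s|$. So $f$ is Lipschitz near $x$. Condition (A), applied to linear maps, shows that the matrices $\xi u^\top$ span. Lemma 2.2 completes the proof. □

**Corollary 3.1.** *Let $m,n\ge2$ and $N\ge1$. For almost every choice of $N$ pairs $(u^j,\xi^j)\in S_{\mathbb R^m}\times S_{\mathbb R^n}$, the set $\{(\pm u^j,\xi^j):j\le N\}$ is not a test set. If $N\ge mn$, it is a test set for a dense set of choices.*

*Proof.* For almost every choice, the $N$ ratios $u^j_2/u^j_1$ are algebraically independent over $\mathbb Q$, and so are the $N$ ratios $\xi^j_2/\xi^j_1$. Some automorphism $\tau$ of $\mathbb C$ maps the first $N$-tuple to the second. All the matrices $Y=\xi^j\tau(\pm u^j)^\top$ then satisfy $Y_{12}=Y_{21}$, so (G) fails.

On the other hand, if all $u^j,\xi^j$ are multiples of rational vectors, then (G) says only that the real matrices $\xi^j(u^j)^\top$ span. Such choices are dense when $N\ge mn$. □

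The counterexamples behind the first statement are discontinuous additive maps, and so are nonmeasurable. Those of Section 2 are Lebesgue measurable.

**Example 3.1.** Let $m=n=2$, $C=\mathbb R^2_+$ and $\lambda,\mu>0$. Let $T$ consist of the normalized pairs $(\pm u,\xi)$, where $(u,\xi)$ is one of
$$(e_1,e_1),\quad(e_2,e_2),\quad(e_1+e_2,\ e_1+e_2),\quad(e_1+\mu e_2,\ e_1+\lambda e_2).$$
The first three matrices span the symmetric matrices. So for continuous functions, $T$ suffices exactly when $\lambda\ne\mu$.

Condition (G) says that $\sigma(\lambda)\ne\tau(\mu)$ for all $\sigma,\tau$. Hence $T$ is a test set unless $\lambda$ and $\mu$ are both transcendental or have the same minimal polynomial over $\mathbb Q$. It is a test set for $(\lambda,\mu)=(2,\pi)$ and $(\sqrt2,\sqrt3)$, but not for $(\pi,\pi^2)$ or $(2+\sqrt2,2-\sqrt2)$.

In this example (A) reduces to the equation $b(\mu t)=\lambda b(t)$ for additive $b:\mathbb R\to\mathbb R$, and its equivalence with (G) is Daróczy's theorem [5].

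## 4. Optimality conditions

A set of pairs that does not give ℓ-stability might still be enough for Theorem 1.2. For product sets with positive functionals and $m\ge2$, this never happens.

**Theorem 4.1.** *Let $m\ge2$, $\Theta\subset S_{\mathbb R^m}$ and $\Xi\subset\Gamma$. In Theorem 1.2, replace "ℓ-stable at $x$" by "Fréchet differentiable and $\Theta\times\Xi$-stable at $x$". The resulting statement is true if and only if $\Theta$ straddles a flag and $\Xi$ spans $\mathbb R^n$. Otherwise there is a function satisfying all its assumptions at a point that is not even a w-minimizer.*

*Proof.* Sufficiency follows from Theorems 2.1 and 1.2. For necessity, we construct a function $f$ with the following properties:

1. $f(y)=O(\|y\|^2)$, and $f$ is $\Theta\times\Xi$-stable at $0$;
2. there is $z\notin-C$ such that, for each unit $u$, $f(tu)=t^2z$ for all sufficiently small $t>0$;
3. $f(p_k)\in-\operatorname{int}C$ for some sequence $p_k\to0$.

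Then $f'(0)=0$, $\Lambda=\Gamma$ and $f''_D(0;u)=\{2z\}$. Since $z\notin-C$, we have $\max_{\xi\in\Gamma}\langle\xi,2z\rangle>0$. So all assumptions hold at $0$, but $0$ is not a w-minimizer. In both cases below we take $p_k:=r_kv+r_k^2w$ with $v,w$ orthonormal.

*Case 1: $\Xi$ does not span.* Choose $e\ne0$ orthogonal to $\Xi$. As $C$ is pointed, we may assume that $e\notin-C$. Choose $c\in\operatorname{int}C$ so small that $z:=e-c\notin-C$. Put $f(p_k):=-\|p_k\|^2c$, and $f(y):=\|y\|^2z$ at all other points.

For $\xi\in\Xi$ we have $\langle\xi,f(y)\rangle=-\|y\|^2\langle\xi,c\rangle$ everywhere. Each ray from $0$ contains at most one $p_k$. Properties 1–3 follow.

*Case 2: $\Theta$ straddles no flag.* Take $V$ and $F$ from Lemma 2.3, and choose $w\in V^\perp$. Fix $c\in\operatorname{int}C$ and a smooth $\psi\ge0$ supported in $B(0,1/4)$ with $\psi(0)=3$. Put
$$\psi_k(y):=r_k^2\,\psi\big((y-p_k)/r_k\big),\qquad X_k:=p_k+\tfrac12r_k^2F+V,$$
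$$f(y):=\Big(\|y\|^2-\sum_k\psi_k(y)1_{X_k}(y)\Big)c.$$

The supports of the $\psi_k$ lie in the disjoint shells $\frac34r_k<\|y\|<\frac43r_k$. On them $\psi_k=O(r_k^2)$ and $\psi_k'=O(r_k)$. Since $\langle\xi,c\rangle>0$ on $\Gamma$, formula (2.2) gives property 1.

Since $p_k\in X_k$, we have $f(p_k)=(r_k^4-2r_k^2)c$, which gives property 3.

Finally, if $f(y)\ne\|y\|^2c$, then $y\in X_k\cap\operatorname{supp}\psi_k$ for some $k$. Hence
$$0<\langle w,y\rangle<\tfrac32r_k^2<3\|y\|^2.$$
For $y=tu$ this reads $0<\langle w,u\rangle<3t$, which fails for all small $t$. So property 2 holds with $z=c$. □

We close by noting the limits of these results. For sets that are neither products nor symmetric, Theorem 3.1 gives a necessary condition and Corollary 2.1 gives examples, but we have no full classification. We also do not know the exact least cardinality of a general test set in $S_{\mathbb R^m}\times\Gamma$. By Corollary 2.1, it is $(1+o(1))\,mn$ as $m,n\to\infty$.
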